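\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[colorlinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dvert}{\mathbin{\|}}
\newcommand{\D}{\,\mathrm{d}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\Ent}{\mathsf{Ent}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\PI}{\mathsf{PI}}
\newcommand{\LSI}{\mathsf{LSI}}
\newcommand{\gap}{\mathsf{gap}}
\newcommand{\mmse}{\mathsf{mmse}}
\newcommand{\sfD}{\mathsf{D}}
\newcommand{\sfF}{\mathsf{F}}
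\newcommand{\prox}{\mathrm{prox}}

\title{The Dimension Cost of Output Isoperimetry for the\\
Unadjusted Langevin Algorithm and Proximal Sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Unadjusted Langevin Algorithm (ULA) with step size $\eta$ converges to its biased limit at a dimension-free rate of order $\alpha\eta$, if that limit satisfies a Poincar\'e or log-Sobolev inequality with constant $\alpha$ and the potential is $1/\eta$-smooth. The Proximal Sampler has this rate if its target satisfies the inequality. We determine what remains when smoothness is dropped for ULA, and when the inequality is assumed only for the Gaussian-smoothed target of the Proximal Sampler. Both chains then pay for the dimension $d$, and the cost depends on the inequality. Under a Poincar\'e inequality, the worst-case rate in chi-squared divergence has order exactly $\alpha\eta/(d+\log\frac1{\alpha\eta})$, for every $d$ and every $\alpha\eta$ below a universal constant. Under a log-Sobolev inequality, the rate is at least $\alpha\eta/\sqrt d$ up to logarithmic factors. This is optimal up to a power of $\log d$ when $d$ is large and $d^{-\log d}\le\alpha\eta\le d^{-4}$. The examples are slow in every $\Phi$-divergence with $\Phi''(1)>0$. They are built from heavy-tailed Gaussian mixtures and from secret sharing, and are transferred to ULA by realizing the Proximal Sampler as a limit of ULA chains.
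\end{abstract}

\section{Introduction}

A guiding principle in sampling is that a Markov chain mixes quickly when its stationary distribution has good isoperimetry. Mitra and Wibisono~\cite{MW} develop this principle for two discretizations of the Langevin dynamics, using strong data processing inequalities. Each iteration of either chain passes the current point through a Gaussian channel, and the proofs need isoperimetry at the \emph{input} of that channel. For one chain this is the hypothesis. For the other, the hypothesis concerns the \emph{output}, and smoothness of the potential carries it over to the input. We ask what isoperimetry of the output gives by itself.

Let $\Phi$ be convex and twice differentiable with $\Phi(1)=0$, and write $\sfD_\Phi(\rho\dvert\nu)=\E_\nu[\Phi(\rho/\nu)]$. The choices $(x-1)^2$ and $x\log x$ give $\chi^2$ and $\KL$. The contraction coefficient of a Markov kernel $\bP$ at $\nu$ is
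\[
\varepsilon_{\sfD_\Phi}(\bP,\nu)=\sup_{\rho:\,0<\sfD_\Phi(\rho\dvert\nu)<\infty}\frac{\sfD_\Phi(\rho\bP\dvert\nu\bP)}{\sfD_\Phi(\rho\dvert\nu)}.
\]
We work with the two principal $\Phi$-Sobolev inequalities.

\begin{definition}
A distribution $\nu$ on $\R^d$ satisfies the Poincar\'e inequality $\PI(\alpha)$, respectively the log-Sobolev inequality $\LSI(\alpha)$, if for all Lipschitz $\varphi$,
\[
\alpha\Var_\nu(\varphi)\le\E_\nu|\nabla\varphi|^2,\qquad\text{respectively}\qquad\alpha\Ent_\nu(\varphi^2)\le2\,\E_\nu|\nabla\varphi|^2 .
\]
Here $\Ent_\nu(g)=\E_\nu[g\log g]-\E_\nu[g]\log\E_\nu[g]$.
\end{definition}

Throughout, $c$ and $C$ denote positive universal constants that may change from line to line.

\subsection{Langevin dynamics}

The Langevin dynamics for $\nu\propto e^{-f}$ is $\D X_t=-\nabla f(X_t)\D t+\sqrt2\D W_t$. In time $\eta$ it contracts $\chi^2$ by the factor $e^{-2\alpha\eta}$ if $\nu$ satisfies $\PI(\alpha)$, and it contracts $\KL$ by the same factor under $\LSI(\alpha)$~\cite{BGL}. Neither the dimension nor the smoothness of $f$ appears. The benchmark for a discretization with step size $\eta$ is therefore a rate of order $\alpha\eta$ per iteration. We will compare it with
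\begin{equation}\label{eq:rates}
\delta_\PI=\frac{\alpha\eta}{d+\ell},\qquad\delta_\LSI=\frac{\alpha\eta}{\sqrt{d\ell}+\ell},\qquad\text{where }\ \ell=\log\frac{ed}{\alpha\eta}.
\end{equation}
In all our settings $\alpha\eta\le1$ holds automatically, so $\ell\ge1$.

\subsection{Unadjusted Langevin algorithm}

ULA is the chain
\[
X_{k+1}=X_k-\eta\nabla f(X_k)+\sqrt{2\eta}\,Z_k,\qquad Z_k\sim\N(0,I).
\]
Denote its kernel by $\bP$, the law of $X_k$ by $\rho_k$, and its stationary distribution, the biased limit, by $\nu^\eta$. Suppose $-LI\preceq\nabla^2f\preceq LI$ and $\eta\le1/L$. If $\nu^\eta$ satisfies $\PI(\alpha)$ or $\LSI(\alpha)$, then by \cite[Theorem~1]{MW} each iteration divides the corresponding divergence by at least $1+2\alpha\eta/(1+\eta L)^2$. Our first theorem describes the situation with no relation between $\eta$ and $L$. We prove it in Section~\ref{sec:ULA}.

\begin{theorem}\label{thm:ULA}
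Let $\alpha,\eta>0$.
\begin{enumerate}
\item[(a)] Let $f$ be differentiable and let $\nu^\eta$ be stationary for ULA. If $\nu^\eta$ satisfies $\PI(\alpha)$, then
\[
\chi^2(\rho_k\dvert\nu^\eta)\le(1-c\,\delta_\PI)^k\,\chi^2(\rho_0\dvert\nu^\eta)\qquad\text{for all }k\ge1.
\]
If $\nu^\eta$ satisfies $\LSI(\alpha)$, the same holds with $\delta_\LSI$ in place of $\delta_\PI$.
\item[(b)] If $d\ge1$ and $\alpha\eta\le c$, there is a potential $f$ such that $\nu^\eta$ satisfies $\PI(\alpha)$ and
\[
\varepsilon_{\sfD_\Phi}(\bP^k,\nu^\eta)\ge(1-C\delta_\PI)^k .
\]
\item[(c)] If $d\ge C$ and $d^{-\log d}\le\alpha\eta\le d^{-4}$, there is a potential $f$ such that $\nu^\eta$ satisfies $\LSI(\alpha)$ and
\[
\varepsilon_{\sfD_\Phi}(\bP^k,\nu^\eta)\ge\big(1-(\log d)^C\delta_\LSI\big)^k .
\]
\end{enumerate}
The bounds in (b) and (c) hold for all $k\ge1$ and all $\Phi$ with $\Phi''(1)>0$. In both examples $f$ is $C^\infty$ with bounded Hessian, $e^{-f}$ is integrable, and $\nu^\eta$ is unique.
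\end{theorem}

For instance, take $\alpha$ and $\eta$ to be small constants in (b). The Langevin dynamics targeting $\nu^\eta$ then relaxes in constant time, while ULA needs order $d$ iterations to relax to the same distribution. So the smoothness hypothesis of \cite[Theorem~1]{MW} cannot be removed. Moreover, the rate in that theorem is the same under both inequalities, and this feature is lost without smoothness.

\subsection{Proximal Sampler}

The Proximal Sampler~\cite{LST,CCSW} for a target $\nu^X$ is the Gibbs sampler for the pair $X\sim\nu^X$, $Y=X+\sqrt\eta Z$. Its forward step draws $Y_k\sim\N(X_k,\eta I)$. Its backward step draws $X_{k+1}$ from the law of $X$ given $Y=Y_k$, and we assume this step is exact. Denote the kernel by $\bP_\prox$ and the law of $X_k$ by $\rho_k^X$.

If $\nu^X$ satisfies $\PI(\alpha)$ or $\LSI(\alpha)$, each iteration divides the corresponding divergence by at least $(1+\alpha\eta)^2$; see \cite{CCSW} and \cite[Theorem~2]{MW}. This hypothesis ignores the ability of the sampler to jump over narrow barriers. A natural replacement is the same inequality for the smoothed target
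\[
\nu^Y=\nu^X*\N(0,\eta I),
\]
which is the stationary distribution of $(Y_k)$. We prove the following two theorems in Section~\ref{sec:prox}.

\begin{theorem}\label{thm:prox}
Let $\alpha,\eta>0$.
\begin{enumerate}
\item[(a)] If $\nu^Y$ satisfies $\PI(\alpha)$, then
\[
\chi^2(\rho_k^X\dvert\nu^X)\le(1-c\,\delta_\PI)^k\,\chi^2(\rho_0^X\dvert\nu^X)\qquad\text{for all }k\ge1.
\]
If $\nu^Y$ satisfies $\LSI(\alpha)$, the same holds with $\delta_\LSI$ in place of $\delta_\PI$.
\item[(b)] If $d\ge1$ and $\alpha\eta\le c$, there is a target such that $\nu^Y$ satisfies $\PI(\alpha)$ and
\[
\varepsilon_{\sfD_\Phi}(\bP_\prox^k,\nu^X)\ge(1-C\delta_\PI)^k .
\]
\item[(c)] If $d\ge C$ and $d^{-\log d}\le\alpha\eta\le d^{-4}$, there are a target and an initial law $\rho_0^X\le2\nu^X$ such that $\nu^Y$ satisfies $\LSI(\alpha)$ and
\[
\min\big\{\varepsilon_{\sfD_\Phi}(\bP_\prox^k,\nu^X),\ 2\,\TV(\rho_k^X,\nu^X)\big\}\ge\big(1-(\log d)^C\delta_\LSI\big)^k .
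\]
\end{enumerate}
The bounds in (b) and (c) hold for all $k\ge1$ and all $\Phi$ with $\Phi''(1)>0$. Both targets are finite Gaussian mixtures.
\end{theorem}

Under a log-Sobolev inequality we also obtain a guarantee that depends only on the initial KL divergence.

\begin{theorem}\label{thm:KL}
Suppose $\nu^Y$ satisfies $\LSI(\alpha)$. Let $0<\epsilon\le1$ and $\ell_\epsilon=\ell+\log(1/\epsilon)$. Then $\KL(\rho_k^X\dvert\nu^X)\le\epsilon$ whenever
\[
k\ge C\,\frac{\sqrt{d\ell_\epsilon}+\ell_\epsilon}{\alpha\eta}\,\log\frac{\KL(\rho_0^X\dvert\nu^X)}{\epsilon}.
\]
\end{theorem}

In the range of Theorem~\ref{thm:prox}(c), Pinsker's inequality shows that this is optimal up to logarithmic factors.

\subsection{Related work}

Convergence of ULA under isoperimetry of the biased limit and smoothness was proved in R\'enyi divergence by Vempala and Wibisono~\cite{VW}, and was studied in $\Phi$-divergence in~\cite{MW}. Analyses of non-smooth ULA such as~\cite{Leh,JLMS} impose convexity-type conditions on $f$. Theorem~\ref{thm:ULA}(a) imposes none.

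For the Gaussian channel, the closest work is by Klartag and Ordentlich~\cite{KO}. They bound contraction coefficients through the Poincar\'e and log-Sobolev constants of the input, with a converse in $\chi^2$ for log-concave inputs. Li and Zadik~\cite{LZ} prove a converse for log-concave inputs and all smooth $\Phi$ with $1/\Phi''$ concave. The Proximal Sampler with large steps has recently been studied as a way to cross barriers~\cite{CLY,Obe}. The heat flow argument of~\cite{CCSW,KO,MW} also gives a dimension-free rate from an inequality for $\nu^X*\N(0,tI)$ with $t\le\eta/2$, but it gives nothing at $t=\eta$. We know of no earlier general bound at this endpoint, and of no example with a loss polynomial in $d$.

Our proofs borrow several ideas. The Poincar\'e example is in the spirit of the crushed ice problem~\cite{RT}, where many small traps have little volume and large capacity. The log-Sobolev example combines the noise-sensitive recursive majorities of Mossel and O'Donnell~\cite{MO}, secret sharing along a formula~\cite{Sha,BL}, and random wiretap codes~\cite{Wyn,HV}. Its exponent was suggested by Nazarov's convex sets of large Gaussian perimeter~\cite{Naz}. The passage to ULA uses laminates from the theory of gradient Young measures~\cite{KP}. Kong and Tao~\cite{KT} observed that fine oscillations of a potential can make a gradient step act randomly.

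\paragraph{Organization} Section~\ref{sec:prelim} collects background. Section~\ref{sec:channel} states our three results on the Gaussian channel and outlines their proofs, which are in Appendices~\ref{app:upper}--\ref{app:LSI}. Sections~\ref{sec:ULA} and~\ref{sec:prox} deduce the theorems, and Section~\ref{sec:discussion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

Rescaling space leaves $\alpha\eta$ and all divergences unchanged, so we take the noise to have unit variance. This means $\eta=\frac12$ for ULA and $\eta=1$ for the Proximal Sampler. We identify measures with their densities. We write $\gamma_x=\N(x,I)$ and $\gamma=\gamma_0$, and consider
\[
X\sim\mu,\qquad Z\sim\gamma\ \text{ independent of }X,\qquad Y=X+Z\sim\pi=\mu*\gamma .
\]
Each coordinate of $Y$ has variance at least $1$, so $\pi$ can satisfy $\PI(\alpha)$ only if $\alpha\le1$.

\subsection{Functional inequalities and their properties}

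The following facts are in~\cite[Chapters~4 and~5]{BGL}. The Gaussian $\gamma$ satisfies $\LSI(1)$, and $\LSI(\alpha)$ implies $\PI(\alpha)$. Both inequalities tensorize, and for both $1/\alpha$ is subadditive under convolution. Multiplying a density by a factor in $[\frac12,2]$ costs at most a factor $4$ in $\alpha$ (Holley--Stroock). Rothaus' lemma states that $\Ent(\varphi^2)\le\Ent((\varphi-\E\varphi)^2)+2\Var(\varphi)$. We also use that $\mu*\gamma$ satisfies some log-Sobolev inequality when $\mu$ has compact support~\cite{BGMZ}.

\begin{lemma}\label{lem:small}
If $\rho$ satisfies $\LSI(\alpha)$ and $\rho(S)\le e^{-s}$ with $s>0$, then
\[
s\int_S\varphi^2\D\rho\le\frac2\alpha\,\E_\rho|\nabla\varphi|^2+\E_\rho\varphi^2 .
\]
\end{lemma}

\begin{proof}
By the variational formula for entropy, the left side is at most $\Ent_\rho(\varphi^2)+\E_\rho[\varphi^2]\log\E_\rho e^{s\one_S}$. Also $\E_\rho e^{s\one_S}\le2$.
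\end{proof}

For $u\ge1$ put $K_u=2\sqrt{du}+2u$ and $T_u=(|Z|^2-d-K_u)_+$. We have $\Pr(|Z|^2-d>K_u)\le e^{-u}$ by~\cite[Lemma~1]{LM}. Since $K_{u+w}\le K_u+3\sqrt d\,w$, it follows that $\Pr(T_u>3\sqrt d\,w)\le e^{-u-w}$ for $w\ge0$. Integrating gives
\begin{equation}\label{eq:tail}
\E T_u\le3\sqrt d\,e^{-u},\qquad\E\big[e^{T_u/(6\sqrt d)}-1\big]\le e^{-u}.
\end{equation}

\subsection{Strong data processing inequalities}

Let $\cV(\varphi)=\E\Var(\varphi(Y)\mid X)$ and $\mmse(\psi)=\E\Var(\psi(X)\mid Y)$. The two conditional expectation operators are adjoint, so we may define
\begin{equation}\label{eq:gap}
\gap(\mu)=\inf_\varphi\frac{\cV(\varphi)}{\Var_\pi(\varphi)}=\inf_\psi\frac{\mmse(\psi)}{\Var_\mu(\psi)}.
\end{equation}
The $\chi^2$ contraction coefficient of a kernel is its squared operator norm on mean-zero functions in $L^2$. For the Gaussian channel at $\mu$ it equals $1-\gap(\mu)$. The Proximal Sampler for $\mu$ is this channel followed by its adjoint. It is therefore positive semidefinite, and
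\begin{equation}\label{eq:proxgap}
\varepsilon_{\chi^2}(\bP_\prox^k,\mu)=(1-\gap(\mu))^{2k}.
\end{equation}
For every kernel, $\varepsilon_{\sfD_\Phi}\ge\varepsilon_{\chi^2}$ when $\Phi''(1)>0$~\cite[Theorem~2]{PW}. So it suffices to prove our lower bounds on contraction coefficients for $\chi^2$.

\begin{lemma}\label{lem:overlap}
Let $\mu=\mu_1+\mu_2$, where $\mu_1,\mu_2$ are nonnegative measures of mass at least $w>0$. Let $o=\int\min(\mu_1*\gamma,\mu_2*\gamma)$. Then $\gap(\mu)\le4o/w$.
\end{lemma}

\begin{proof}
We may assume $o\le w/2$. Let $S=\{\mu_1*\gamma>\mu_2*\gamma\}$, and let $\sigma$ be the indicator that $X$ was drawn from $\mu_1$. Then $\Pr(\one_S(Y)\ne\sigma)=o$. Since $\sigma$ and $Y$ are independent given $X$, we have $\cV(\one_S)\le o$. Both $\pi(S)$ and $\pi(S^c)$ are at least $w/2$, so $\Var_\pi(\one_S)\ge w/4$.
\end{proof}

The next identity expresses the $\Phi$-Fisher information at a single noise level through the Bregman loss $B_\Phi(u,v)=\Phi(u)-\Phi(v)-\Phi'(v)(u-v)$. It is a static form of the de Bruijn-type identity used in~\cite{KO,MW}.

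\begin{lemma}\label{lem:identity}
Let $\psi$ take values in $[0,M]$ and let $\varphi(y)=\E[\psi(X)\mid Y=y]$. For any convex $\Phi$ whose derivative is Lipschitz on $[0,M]$,
\[
\E_\pi\big[\Phi''(\varphi)|\nabla\varphi|^2\big]=\E\big[(|Z|^2-d)\,B_\Phi(\psi(X),\varphi(Y))\big].
\]
\end{lemma}

\begin{proof}
Let $\Psi(v)=v\Phi'(v)-\Phi(v)$, so that $\Psi'(v)=v\Phi''(v)$ and $B_\Phi(u,v)=\Phi(u)-u\Phi'(v)+\Psi(v)$. The term $\Phi(\psi(X))$ contributes zero by independence. We have $\Delta\gamma_x(y)=(|y-x|^2-d)\gamma_x(y)$ and $\varphi\pi=(\psi\mu)*\gamma$. Hence the right side equals
\[
-\int\Phi'(\varphi)\Delta(\varphi\pi)+\int\Psi(\varphi)\Delta\pi=\int\Phi''(\varphi)\,\big\langle\nabla\varphi,\nabla(\varphi\pi)-\varphi\nabla\pi\big\rangle,
\]
which is the left side. Cutoffs justify the integration by parts, because $\Phi'(\varphi)$ and $\Psi(\varphi)$ are bounded, while $\nabla\log\pi=-\E[Z\mid Y]$ and $\nabla\varphi=-\Cov(\psi(X),Z\mid Y)$ lie in $L^2(\pi)$.
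\end{proof}

\section{Contraction Along the Gaussian Channel}\label{sec:channel}

In this section and in the appendices, $\ell=\log(ed/\alpha)$.

\begin{proposition}\label{prop:upper}
Let $\mu$ be any distribution on $\R^d$. If $\pi$ satisfies $\PI(\alpha)$, then $\gap(\mu)\ge c\alpha/(d+\ell)$. If $\pi$ satisfies $\LSI(\alpha)$, then $\gap(\mu)\ge c\alpha/(\sqrt{d\ell}+\ell)$.
\end{proposition}

\begin{proposition}\label{prop:PI}
For every $d\ge1$ and $0<\alpha\le c$ there is a finitely supported $\mu$ such that $\pi$ satisfies $\PI(\alpha)$ and $\gap(\mu)\le C\alpha/(d+\ell)$.
\end{proposition}

\begin{proposition}\label{prop:LSI}
For $d\ge C$ and $d^{-\log d}\le\alpha\le8d^{-4}$ there are finitely supported distributions $\mu^+,\mu^-$ on $\R^d$ with the following properties. For $\mu=\frac12(\mu^++\mu^-)$, the output $\pi$ satisfies $\LSI(\alpha)$, and
\[
\tfrac14\gap(\mu)\le\int\min(\mu^+*\gamma,\ \mu^-*\gamma)\le\frac{\alpha(\log d)^C}{\sqrt d}.
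\]
\end{proposition}

\subsection{Proof outline}

For Proposition~\ref{prop:upper} we turn a function that the channel nearly preserves into a function with small gradient. The quantity $|Z|^2$ fluctuates by order $\sqrt d$, so Lemma~\ref{lem:identity} does this at a cost of about $\sqrt d$, with an additive error. On very rare sets that error must be made very small, which raises the cost. A log-Sobolev inequality is stronger on rare sets and compensates for this. Under a Poincar\'e inequality we instead smooth with noise of variance about $1/d$, using a quantile in place of an average.

Both examples use the same effect. A diffusion with stationary law $\pi$ sees its whole path, while the chain sees one point per iteration. A set of small volume can therefore be an efficient exit for the diffusion and a poor one for the chain.

In Proposition~\ref{prop:PI}, a rare component of $\pi$ is pierced by exponentially many small traps. They have total relative volume $\delta$ and total capacity of order $\delta d$. In Proposition~\ref{prop:LSI}, the input encodes a secret bit, and the output reveals the bit except on a rare event. The chain can change the bit only on that event. We arrange for the event to be refreshed by Ornstein--Uhlenbeck noise in time about $d^{-1/2}$. The diffusion then gets about $\sqrt d$ attempts for each attempt of the chain.

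\section{Convergence Along ULA}\label{sec:ULA}

The chain $(Y_k)$ of the Proximal Sampler applies a random map and adds Gaussian noise. ULA applies a deterministic gradient map and adds Gaussian noise. The mean of the random map is a gradient, and this lets a rapidly oscillating gradient imitate it.

\subsection{The Proximal Sampler as a limit of ULA}

Let $\mu$ have finitely many atoms $x_1,\dots,x_m$, with convex hull $K$. Let $r_j(y)=\Pr(X=x_j\mid Y=y)$. We prove the following lemma in Appendix~\ref{app:laminate}.

\begin{lemma}\label{lem:laminate}
There are $C^\infty$ functions $u_n$ on $\R^d$, each with bounded Hessian and with $\nabla u_n\in K$, such that $\one\{\nabla u_n=x_j\}\to r_j$ weak-$*$ in $L^\infty(\R^d)$ for every $j$.
\end{lemma}

\begin{lemma}\label{lem:transfer}
Let $\mu$ be finitely supported with $\gap(\mu)\le\frac14$. There is a $C^\infty$ potential $f$, with bounded Hessian and $e^{-f}$ integrable, for which ULA with $\eta=\frac12$ has a unique stationary distribution $\nu^\eta$, and
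\[
\tfrac12\pi\le\nu^\eta\le2\pi,\qquad\varepsilon_{\chi^2}(\bP^k,\nu^\eta)\ge(1-4\,\gap(\mu))^k\quad\text{for all }k\ge1.
\]
\end{lemma}

\begin{proof}
Take $f(y)=|y|^2-2u_n(y)$ with $n$ large. Then $e^{-f}$ is integrable, and ULA moves from $y$ to $\nabla u_n(y)+Z$. Define kernels on $K$ by
\[
Q_n(x,\cdot)=\mathrm{law}(\nabla u_n(x+Z)),\qquad Q(x,\{x_j\})=\int r_j\,\gamma_x .
\]
On the atoms, $Q$ is the Proximal Sampler. The family $\{\gamma_x:x\in K\}$ is compact in $L^1$. Hence Lemma~\ref{lem:laminate} gives $\sup_{x\in K}\TV(Q_n(x,\cdot),Q(x,\cdot))\to0$.

Since $\inf_{x\in K}Q(x,\{x_1\})>0$, the kernels $Q_n$ satisfy a common Doeblin condition for large $n$. So $Q_n$ has a unique stationary law $\mu_n$, and $\mu_n\to\mu$ in total variation. The unique stationary law of ULA is then $\mu_n*\gamma$. For $x\in K$ we have
\[
\gamma_x(y)\le\gamma(y)\max_je^{\langle x_j,y\rangle}\le C_\mu\,\pi(y),
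\]
where $C_\mu$ depends only on $\mu$. Therefore $(\mu_n*\gamma)/\pi\to1$ uniformly.

The operators $Q_n$ and $Q$ on $C(K)$ are compact by the Arzel\`a--Ascoli theorem, and $Q_n\to Q$ in norm. The number $\lambda=1-\gap(\mu)$ is a nonzero eigenvalue of $Q$, and $\lambda<1$ by the Doeblin condition. So $Q_n$ has a possibly complex eigenvalue $\lambda_n\to\lambda$, with eigenfunction $\psi_n$. The bounded continuous function $\varphi=\psi_n\circ\nabla u_n$ satisfies $\bP\varphi=\lambda_n\varphi$. It is nonzero because $\E\varphi(x+Z)=\lambda_n\psi_n(x)$. It has mean zero under $\nu^\eta$ because $\lambda_n\ne1$. Thus $\varepsilon_{\chi^2}(\bP^k,\nu^\eta)\ge|\lambda_n|^{2k}$, and $|\lambda_n|^2\ge1-4\,\gap(\mu)$ for large $n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ULA}}

\begin{proof}
Rescale so that $\eta=\frac12$. For (a), let $F=\mathrm{id}-\eta\nabla f$ and $\mu=F_\#\nu^\eta$. Stationarity says that $\mu*\gamma=\nu^\eta$. By data processing,
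\[
\chi^2(\rho\bP\dvert\nu^\eta)\le(1-\gap(\mu))\,\chi^2(F_\#\rho\dvert\mu)\le(1-\gap(\mu))\,\chi^2(\rho\dvert\nu^\eta).
\]
Now apply Proposition~\ref{prop:upper}. For (b) and (c), take $\mu$ from Proposition~\ref{prop:PI} or~\ref{prop:LSI} with constant $4\alpha$, and apply Lemma~\ref{lem:transfer}. By Holley--Stroock, $\nu^\eta$ satisfies the required inequality with constant $\alpha$.
\end{proof}

\section{Convergence Along Proximal Sampler}\label{sec:prox}

We rescale so that $\eta=1$, and write $\mu=\nu^X$ and $\pi=\nu^Y$.

\subsection{Proof of Theorem~\ref{thm:prox}}

\begin{proof}
Part (a) follows from \eqref{eq:proxgap} and Proposition~\ref{prop:upper}.

For (b) and (c), take the example of Proposition~\ref{prop:PI} or~\ref{prop:LSI} with constant $2\alpha$, and convolve it with $\N(0,sI)$ for small $s>0$. The output keeps its inequality with constant $\alpha$. In both examples the gap is bounded through Lemma~\ref{lem:overlap}, and the overlap is continuous in $s$. So the bounds on the gap persist, and \eqref{eq:proxgap} gives the claims about $\varepsilon_{\sfD_\Phi}$.

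For total variation, let $\pi^\pm=\mu^\pm*\gamma$ and $\rho_0^X=\mu^+\le2\mu$. Put $\psi=\mu^+/\mu-1$, so that $|\psi|\le1$. In $L^2(\mu)$,
\[
\langle\psi,\bP_\prox\psi\rangle=\chi^2(\pi^+\dvert\pi)=1-2\int\frac{\pi^+\pi^-}{\pi^++\pi^-}\ge1-2\int\min(\pi^+,\pi^-).
\]
The spectral measure of $\psi$ lies in $[0,1]$ and has mass at most $1$. By Jensen's inequality,
\[
2\,\TV(\rho_k^X,\mu)\ge\langle\psi,\bP_\prox^k\psi\rangle\ge\langle\psi,\bP_\prox\psi\rangle^k .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:KL}}

The proof uses the entropy lost in the forward and backward steps together.

\begin{proof}
Let $g_0=\rho_0^X/\mu$, and assume for now that it is bounded. Put $g(y)=\E[g_0(X)\mid Y=y]$ and $g_1(x)=\E g(x+Z)$, so that $g_1=\rho_1^X/\mu$. Let $D_0\ge D\ge D_1$ be the entropies of $g_0,g,g_1$. With $B(a,b)=a\log(a/b)-a+b$,
\[
\E B(g_0(X),g(Y))=D_0-D,\qquad\E B(g(Y),g_1(X))=D-D_1 .
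\]

Let $\tilde g=\max(g,\frac12)$ and $m=\E_\pi\tilde g\in[1,\frac32]$. Where $g<\frac12$ we have $B(g,m)\le\frac32\le10B(\frac12,m)$. Hence $D\le\E_\pi B(g,m)\le10\,\Ent_\pi(\tilde g)$. The log-Sobolev inequality gives
\[
\alpha D\le5I,\qquad\text{where }\ I=\E_\pi\big[\one\{g>\tfrac12\}\,|\nabla g|^2/g\big].
\]

Apply Lemma~\ref{lem:identity} with $\Phi(b)=b\log(2b)-b+\frac12$ for $b\ge\frac12$, and $\Phi(b)=0$ otherwise. This function satisfies $B_\Phi\le B$, $B_\Phi(a,b)\le\Phi(a)+b$ and $\Phi(a)\le a\log a+1$. So for $u\ge1$,
\[
I\le K_u(D_0-D)+(D_0+1)\,\E T_u+\E[T_u\,g(Y)].
\]
Young's inequality says $tg\le B(g,g_1)+g_1(e^t-1)$. Take $t=T_u/(6\sqrt d)$, which is independent of $X$. By \eqref{eq:tail}, $\E[T_u\,g(Y)]\le6\sqrt d\,(D-D_1+e^{-u})$. Since $K_u\ge2\sqrt d$ and $\alpha\le1$, we obtain
\begin{equation}\label{eq:KLstep}
\alpha D_0\le5I+(D_0-D)\le16K_u(D_0-D_1)+45\sqrt d\,e^{-u}(D_0+1).
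\end{equation}
This extends to all $g_0$ with $D_0<\infty$, by truncating $g_0$ and using lower semicontinuity of $D_1$.

Choose $u=\log(180\sqrt d/(\alpha\epsilon))$. If $D_0\ge\epsilon$, the last term of \eqref{eq:KLstep} is at most $\alpha D_0/2$, so $D_1\le(1-\alpha/(32K_u))D_0$. Iterate until the divergence is at most $\epsilon$. By data processing it then stays so.
\end{proof}

\section{Discussion}\label{sec:discussion}

Isoperimetry at the output of the Gaussian channel is enough for exponential convergence of both chains, but the dimension-free rates of~\cite{MW} do not survive. Under a Poincar\'e inequality our bounds match up to universal constants.

Three questions remain open. Under a log-Sobolev inequality our bounds differ by a power of $\log d$, and the example needs $\alpha\eta$ to be polynomially small. We do not know whether a polynomial loss occurs when $\alpha\eta$ is constant. Next, Theorem~\ref{thm:KL} uses the backward step, and we have no counterpart for ULA. Finally, Lemma~\ref{lem:laminate} gives no useful bound on the Hessian, so we do not know how large $\eta L$ must be for the worst cases to appear.

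\appendix

\section{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

Both numerators in \eqref{eq:gap} have the form $\frac12\E(h(W)-h(W'))^2$ for a pair of conditionally independent copies $W,W'$. Subtract a median from $h$ and split it into positive and negative parts. This shows that it suffices to bound either numerator from below by a multiple of $\E h^2$, for bounded $h\ge0$ that vanish with probability at least $\frac12$.

\subsection{Under a Poincar\'e inequality}

Let $0<\theta\le1/(10d)$ and $\beta=e^{-1/(5\theta)}$. For a Borel set $S$ put $H_S(y)=\Pr(y+\sqrt\theta Z\in S)$. This function is smooth, with $|\nabla H_S|\le\theta^{-1/2}$. We claim that for every $x$,
\begin{equation}\label{eq:erode}
\gamma_x(H_S>\tfrac45)\le7\gamma_x(S),\qquad\gamma_x(H_S>\tfrac1{10})\le17\gamma_x(S)+10\beta .
\end{equation}
We may take $x=0$. Let $z=\sqrt\theta Z$. For each $y$, the event $\{\langle z,y\rangle\le0,\ |z|\le1\}$ has probability at least $\frac12(1-\theta d)\ge0.45$. On this event $\gamma(y+z)\ge e^{-1/2}\gamma(y)$. So if $H_S(y)>\frac45$, then
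\[
\E[\one_S(y+z)\gamma(y+z)]\ge\tfrac14e^{-1/2}\gamma(y).
\]
Integrating over $y$ gives the first bound. For the second, Markov's inequality bounds the left side by $10\,\N(0,(1+\theta)I)(S)$. The density of $\N(0,(1+\theta)I)$ is at most $e^{1/2}\gamma$ on the ball $|y|^2\le(1+\theta)/\theta$. Its mass outside that ball is $\Pr(|Z|^2>1/\theta)\le2^{d/2}e^{-1/(4\theta)}\le\beta$. This proves \eqref{eq:erode}.

Let $\varphi\ge0$ be bounded with $\pi(\varphi>0)\le\frac12$. For $a\ge0$ put $F_a=H_{\{\varphi>a\}}$, which is nonincreasing in $a$. Fix a smooth nondecreasing $\Lambda$ that equals $0$ on $[0,\frac45]$ and $1$ on $[\frac9{10},1]$. Define
\[
v=\int_0^\infty\Lambda(F_a)\D a,\qquad v_+=\int_0^\infty\one\{F_a>\tfrac45\}\D a,\qquad v_-=\int_0^\infty\one\{F_a\ge\tfrac9{10}\}\D a .
\]
Then $v_-\le v\le v_+$ and $|\nabla v|\le C\theta^{-1/2}(v_+-v_-)$. By monotonicity in $a$,
\[
\{v_+>a\}\subset\{H_{\{\varphi>a\}}>\tfrac45\},\qquad\{v_-<a\}\subset\{H_{\{\varphi\le a\}}>\tfrac1{10}\}.
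\]
Fix $x$ and let $b=\int\varphi\,\gamma_x$. Integrate the first bound of \eqref{eq:erode} against $2(a-b)\D a$ over $a>b$, and the second against $2(b-a)\D a$ over $0<a<b$. This gives
\[
\int\big[(v_+-b)_+^2+(b-v_-)_+^2\big]\gamma_x\le17\,\Var_{\gamma_x}(\varphi)+10\beta b^2 .
\]
Both $|v-b|$ and $v_+-v_-$ are at most $(v_+-b)_++(b-v_-)_+$. Averaging over $x\sim\mu$, we get
\[
\E_\pi(v-\varphi)^2+\theta\,\E_\pi|\nabla v|^2\le C\big(\cV(\varphi)+\beta\,\E_\pi\varphi^2\big).
\]
Applying the Poincar\'e inequality to $v$ yields
\[
\tfrac12\E_\pi\varphi^2\le\Var_\pi(\varphi)\le2\,\E_\pi(v-\varphi)^2+\frac2\alpha\E_\pi|\nabla v|^2\le\frac C{\alpha\theta}\big(\cV(\varphi)+\beta\,\E_\pi\varphi^2\big).
\]
Take $1/\theta$ to be a large constant multiple of $d+\ell$. Then $C\beta/(\alpha\theta)\le\frac14$, and so $\cV(\varphi)\ge c\alpha\theta\,\E_\pi\varphi^2$. \qed

\subsection{Under a log-Sobolev inequality}

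Let $\delta=\alpha/(\sqrt{d\ell}+\ell)$. First suppose $0\le\psi\le1$ and $\mu(\psi>0)\le\frac12$, and let $w=\mu(\psi=1)$. We claim that
\begin{equation}\label{eq:level}
\mmse(\psi)\ge c\,\delta w .
\end{equation}
We may assume $\mmse(\psi)<w/64$. Let $\varphi(y)=\E[\psi(X)\mid Y=y]$. By Markov's inequality, $\pi(\varphi\ge\frac34)\ge w-16\,\mmse(\psi)\ge w/2$. Choose $S\subset\{\varphi\ge\frac34\}$ with $\pi(S)=w/2$, and let $s=\log(2/w)\ge1$. On $S$ we have $\varphi-\E_\pi\varphi\ge\frac14$. Apply Lemma~\ref{lem:small} and $\PI(\alpha)$ to $\varphi-\E_\pi\varphi$, and then Lemma~\ref{lem:identity} with $\Phi(x)=x^2$. For all $u\ge1$ this gives
\[
\frac{\alpha sw}{48}\le2\,\E_\pi|\nabla\varphi|^2\le K_u\,\mmse(\psi)+3\sqrt d\,e^{-u}.
\]
Take $u=s+\log(300\sqrt d/\alpha)$. The last term is then at most $\alpha sw/96$, and $K_u\le Cs(\sqrt{d\ell}+\ell)$. This proves \eqref{eq:level}.

For bounded $\psi\ge0$ with $\mu(\psi>0)\le\frac12$, we use the truncation method of~\cite{BCLS}. Let $\psi_j=\min\{(\psi-2^j)_+,2^j\}$ for $j\in\mathbb Z$. Then $\sum_j(\psi_j(x)-\psi_j(x'))^2\le(\psi(x)-\psi(x'))^2$. Applying \eqref{eq:level} to each $2^{-j}\psi_j$, we get
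\[
\mmse(\psi)\ge\sum_j\mmse(\psi_j)\ge c\,\delta\sum_j4^j\mu(\psi\ge2^{j+1})\ge\frac{c\,\delta}{16}\,\E_\mu\psi^2 .
\]
This completes the proof. \qed

\section{Proof of Proposition~\ref{prop:PI}}\label{app:PI}

\begin{lemma}\label{lem:traps}
There are universal constants $c_0,c_1\in(0,1)$ and $d_0$ with the following property. If $d\ge d_0$ and $e^{-c_0d}\le\delta\le1/d$, there is a finitely supported $\mu$ such that $\gap(\mu)\le C\delta$ and $\pi$ satisfies $\PI(c_1\delta d)$.
\end{lemma}

\begin{proof}
\emph{Step 1: construction.} Sums over $x$ run over $\{\pm1\}^d$. We take $\pi$ proportional to $p+q+r$, where each term is a finite positive combination of unit Gaussians.

The \emph{rare component} is
\[
p=S^2/A,\qquad S=\sum_x\sqrt{\gamma_x},\qquad A=(2+2e^{-1/2})^d .
\]
Note that $\sqrt{\gamma_x\gamma_{x'}}=e^{-|x-x'|^2/8}\gamma_{(x+x')/2}$. So $p$ is a product probability density. Each factor is a mixture of unit Gaussians at $-1,0,1$, with weights proportional to $1,2e^{-1/2},1$. In particular $p\ge3^{-d}\gamma$.

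The \emph{traps} are
\[
q=\sum_xq_x,\qquad q_x=\frac{\delta^2}{A}\,W_x^{-2}\,\gamma_x,
\]
where the $W_x$ are independent copies of $W\sim\N(0,1)$. The law of $W^{-2}$ is $\frac12$-stable: for $a_x\ge0$, the sum $\sum a_xW_x^{-2}$ has the law of $(\sum\sqrt{a_x})^2W^{-2}$. Hence $q(y)/p(y)$ has the law of $\delta^2W^{-2}$ at every point $y$, and
\begin{equation}\label{eq:stable}
\E\int\min(p,q)=\E\min(1,\delta^2W^{-2})\le C\delta,\qquad\Pr\Big(\sum_xW_x^{-2}>8^d\Big)\le2^{-d/2}.
\end{equation}

For the \emph{bulk}, let $b_0=\E_p|y_1|$ and $b_1=\E|1+W|$. Then $b_0<b_1$. Put $b=(b_0+b_1)/2$ and $\kappa=(b_1-b_0)/4$. For a large universal constant $R$, let
\[
r(y)=e^{-Rbd}\,\gamma(y)\prod_{i=1}^d2\cosh(Ry_i).
\]
This is a multiple of $\sum_x\gamma_{Rx}$, and its mass is $(2e^{R^2/2-Rb})^d\ge1$. By tensorization, $p$ and the normalization of $r$ satisfy $\LSI(c)$. We have
\[
e^{R(\|y\|_1-bd)}\le r(y)/\gamma(y)\le2^de^{R(\|y\|_1-bd)} .
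\]
For large $R$ this has two consequences. First, $r\le e^{-d}p$ on $\{\|y\|_1\le(b-\kappa)d\}$. That set has $p$-measure at least $1-e^{-cd}$, so
\begin{equation}\label{eq:pr}
\int\min(p,r)\le2e^{-cd}.
\end{equation}
Second, if $\sum_xW_x^{-2}\le8^d$, then $q\le8^de^{\|y\|_1}\gamma$, and so
\begin{equation}\label{eq:submerged}
q\le r\quad\text{on}\quad O=\{\|y\|_1\ge(b+\kappa)d\}.
\end{equation}
For large $d$ we have $\gamma_x(O)\ge\frac12$ for every $x$, by the law of large numbers.

\emph{Step 2: the boundaries of the traps.} Let $k_x=\sqrt{\gamma_x}/S$. Then $\sum_xk_x=1$ and $q_x/p=\delta^2k_x^2W_x^{-2}$. Consider the slab $G_x=\{\frac12\le\langle x,y\rangle/d\le\frac34\}$. Under each of the product probability densities $p$, $\gamma_x$ and $2^dk_xp$, the variables $x_iy_i$ are i.i.d.\ and subgaussian. Their means are $0$, $1$ and $(1+e^{-1/2})^{-1}\in(\frac12,\frac34)$, respectively. So for large $d$,
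\[
p(G_x)\le e^{-cd},\qquad\gamma_x(G_x)\le e^{-cd},\qquad\sum_x\int_{G_x}k_x\,p\ge\tfrac12 .
\]
By Lemma~\ref{lem:small}, for $\rho=p$ and for $\rho=q_x$,
\begin{equation}\label{eq:slab}
\int_{G_x}\varphi^2\rho\le\frac Cd\int(\varphi^2+|\nabla\varphi|^2)\,\rho .
\end{equation}
Define independent random sets $\Gamma_x=G_x\cap\{p\le q_x\le4p\}$. Let $h=\sum_x\one_{\Gamma_x}$ and $\bar h=\E h$. For $y\in G_x$,
\[
\Pr(y\in\Gamma_x)=\Pr\big(\tfrac12\delta k_x(y)\le|W|\le\delta k_x(y)\big)\in\big[\tfrac15\delta k_x(y),\ \delta k_x(y)\big].
\]
Hence $\bar h\le\delta$ and $\int\bar hp\ge\delta/10$. Also $\Var(\int hp)\le\sum_x\E\,p(\Gamma_x)^2\le e^{-cd}\delta$. This is $o(\delta^2)$ if $c_0$ is small.

Let $\|g\|_*$ be the supremum of $\int\varphi gp$ over $\varphi$ with $\int(\varphi^2+|\nabla\varphi|^2)p\le1$. This is a Hilbert norm. By \eqref{eq:slab} and Cauchy--Schwarz, $\|\one_{\Gamma_x}\|_*^2\le Cp(\Gamma_x)/d$. Independence then gives $\E\|h-\bar h\|_*^2\le C\delta/d$. Using \eqref{eq:stable} and the inequalities of Markov and Chebyshev, we fix weights for which \eqref{eq:submerged} holds and
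\begin{equation}\label{eq:good}
\int\min(p,q)\le C\delta,\qquad\frac\delta{20}\le\int hp\le2\delta,\qquad\|h-\bar h\|_*^2\le\frac{C\delta}d .
\end{equation}

\emph{Step 3: the gap.} Both $p$ and $q+r$ have mass at least $1$. Their overlap is at most $C\delta$, by \eqref{eq:pr} and \eqref{eq:good}. The ratio in Lemma~\ref{lem:overlap} does not depend on normalization, so $\gap(\mu)\le C\delta$.

\emph{Step 4: the Poincar\'e inequality.} Let $\cE=\int|\nabla\varphi|^2(p+q+r)$, and subtract a constant so that $\int\varphi r=0$. Then $\int\varphi^2r\le C\cE$. Since $\gamma_x(O)\ge\frac12$, the Gaussian Poincar\'e inequality gives
\[
\int\varphi^2q_x\le C\int|\nabla\varphi|^2q_x+C\int_O\varphi^2q_x .
\]
Summing over $x$ and using \eqref{eq:submerged}, we get $\int\varphi^2q\le C\cE$.

Let $m=\int\varphi p$, so that $\int(\varphi-m)^2p\le C\cE$. It remains to bound $m$. Write
\[
m\int hp=\int\varphi hp-\int(\varphi-m)(h-\bar h)p-\int(\varphi-m)\bar hp .
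\]
Since $p\le q_x$ on $\Gamma_x$, Cauchy--Schwarz and \eqref{eq:slab} bound the absolute value of the first term by
\[
\Big(\int hp\Big)^{1/2}\Big(\sum_x\int_{G_x}\varphi^2q_x\Big)^{1/2}\le C\sqrt{\delta\cE/d}.
\]
The second term obeys the same bound by \eqref{eq:good}. The third is at most $C\delta\sqrt\cE\le C\sqrt{\delta\cE/d}$ in absolute value. So $m^2\le C\cE/(\delta d)$, and therefore $\int\varphi^2(p+q+r)\le C\cE/(\delta d)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:PI}]
Let $\delta=\alpha/(c_1d)\le1/d$. If $d\ge d_0$ and $\delta\ge e^{-c_0d}$, then $\ell\le Cd$ and Lemma~\ref{lem:traps} gives the claim.

Otherwise $d+\ell\le C\log(1/\alpha)$. In this case let $\mu$ be uniform on $\{\pm Re_1\}$, with $R\ge2$. Lemma~\ref{lem:overlap} gives $\gap(\mu)\le Ce^{-R^2/2}/R$. Let $\pi_1$ be the first marginal of $\pi$. By Muckenhoupt's criterion~\cite[Section~4.5]{BGL}, it satisfies $\PI(1/(4B))$, where
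\[
B=\sup_{y>0}\ \pi_1([y,\infty))\int_0^y\frac{\D t}{\pi_1(t)} .
\]
For $t\ge0$ we have $\pi_1(t)\asymp e^{-(t-R)^2/2}$, so $B\le C+C\int_0^Re^{t^2/2}\D t\le Ce^{R^2/2}/R$. Choose $R$ so that $Re^{-R^2/2}$ is a large constant multiple of $\alpha$. By tensorization $\pi$ satisfies $\PI(\alpha)$, and $\gap(\mu)\le C\alpha/R^2\le C\alpha/\log(1/\alpha)$.
\end{proof}

\section{Proof of Proposition~\ref{prop:LSI}}\label{app:LSI}

Let $(Z_t)$ be a stationary Ornstein--Uhlenbeck process, so that $Z_0$ and $Z_t$ are standard Gaussian with correlation $e^{-t}$. We first build an encoding of one bit that the noise erases with probability about $\frac12$, on an event that decorrelates quickly.

\subsection{A noise-sensitive erasure channel}

\begin{lemma}\label{lem:gadget}
Let $\tau,\zeta\in(0,\frac1{10}]$. There are $n\le\tau^{-2}(\zeta^{-1}\log\frac1\tau)^C$ and distributions $\xi_+,\xi_-$ on $\{\pm1\}^n$, all of whose atoms have mass at least $2^{-n}$, such that the following holds. For $\sigma\in\{+,-\}$ put $p_\sigma=\xi_\sigma*\gamma$ and $b_\sigma=\min(1,p_{-\sigma}/p_\sigma)$. Then
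\begin{equation}\label{eq:gadget1}
\tfrac12-C\zeta\le\int\min(p_+,p_-)\le\int\sqrt{p_+p_-}\le\tfrac12+C\zeta .
\end{equation}
Moreover, for $X\sim\xi_\sigma$ independent of $(Z_t)$ and all $t\ge\tau$,
\begin{equation}\label{eq:gadget2}
\E[b_\sigma(X+Z_0)\,b_\sigma(X+Z_t)]\le\tfrac14+C\zeta .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: a noise-sensitive formula, following~\cite{MO}.} Consider i.i.d.\ pairs of fair bits, where the two bits of a pair disagree with probability $\delta\le\frac12$. For odd $k\ge3$, take $k$ pairs and form the majority on each side. The result is again a pair of fair bits. By Fourier expansion, its disagreement probability is at most $\frac12$ and is nondecreasing in $\delta$. At $\delta=1/k$ it is at least the probability that exactly one input pair disagrees and is pivotal, namely
\[
\Big(1-\frac1k\Big)^{k-1}\binom{k-1}{(k-1)/2}2^{-(k-1)}\ge\frac1{4\sqrt k}.
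\]
Put $\delta_0=\sqrt\tau/4$ and $\delta_j=\sqrt{\delta_{j-1}}/6$. At level $j$ use majorities whose arity $k_j$ is the least odd integer that is at least $1/\delta_{j-1}$. Then $k_j\le2/\delta_{j-1}$. So if the inputs disagree with probability at least $\delta_0$, the outputs of level $j$ disagree with probability at least $\delta_j$.

Since $36\delta_j=\sqrt{36\delta_{j-1}}$, we reach $\delta_j\ge\frac1{72}$ within $C\log\log\frac1\tau$ levels. The product of the arities up to that level is at most $\delta_0^{-2}(\log\frac1\tau)^C$. Then add $C\log\frac1\zeta$ levels of arity $3$, each of which maps the correlation $\varrho$ to $(3\varrho+\varrho^3)/4$. We obtain a tree of majorities $\sfF$ with
\[
3\le N\le\tau^{-1}\big(\zeta^{-1}\log\tfrac1\tau\big)^C
\]
leaves. Its two outputs are fair bits with correlation at most $\zeta$ whenever $\delta\in[\delta_0,\frac12]$. We view $\sfF$ as a $\{0,1\}$-valued function of subsets of the leaves.

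\emph{Step 2: secret sharing~\cite{Sha,BL}.} Fix a prime $q\in(N,2N]$, and give the root the value $\sigma=\pm1\in\mathbb F_q$. A gate of arity $k$ with value $v$ draws a uniform polynomial of degree at most $(k-1)/2$ with constant term $v$. It gives the value at $i$ to its $i$th child. Any $(k+1)/2$ children determine $v$, and any $(k-1)/2$ children have jointly uniform values. Induction on the depth shows the following for the leaf values $(s_l)$ and any set $V$ of leaves:
\begin{itemize}
\item if $\sfF(V)=1$, then $(s_l)_{l\in V}$ determines $\sigma$;
\item if $\sfF(V)=0$, then the law of $(s_l)_{l\in V}$ does not depend on $\sigma$.
\end{itemize}
Given $\sigma$, the vector $(s_l)$ is uniform on an affine subspace of $\mathbb F_q^N$.

\emph{Step 3: a code at its decoding threshold.} Let $\Delta=C_1\log(N/\zeta)$ with $C_1$ large, and let $m=\lceil N\Delta^2/\zeta^2\rceil$. For $x\in\{\pm1\}^m$ and $y\in\R^m$ define
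\[
\bar p=2^{-m}\sum_x\gamma_x,\qquad\iota(x,y)=\log\frac{\gamma_x(y)}{\bar p(y)}=\sum_{i=1}^m\log\frac2{1+e^{-2x_iy_i}} .
\]
For every $x$, the variable $\iota(x,x+Z)$ is a sum of $m$ i.i.d.\ terms with one fixed continuous law, which has positive mean and finite third moment. Its median $\theta$ satisfies $2\Delta\le cm\le\theta\le m\log2$. By the Berry--Esseen theorem,
\begin{equation}\label{eq:BE}
\Pr\big(\theta-4\Delta<\iota(x,x+Z)\le\theta\big)\le C\Delta/\sqrt m\le C\zeta/\sqrt N .
\end{equation}

For each $s\in\mathbb F_q$ draw $M=\lceil e^{\theta-2\Delta}\rceil$ independent uniform codewords $x_{s,1},\dots,x_{s,M}\in\{\pm1\}^m$. Then $qM\le e^{\theta-\Delta}\le2^m$. To encode $s$, pick one of its codewords uniformly at random.

Let $e_s$ be the probability, when $s$ is sent and $Y$ is received, that a codeword $x'$ with an index other than the transmitted one has $\iota(x',Y)>\theta$. For uniform $x'$ we have $\E e^{\iota(x',y)}=1$. Averaging over codebooks therefore gives $\E e_s\le qMe^{-\theta}\le e^{-\Delta}$.

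Split the output density for $s$ as $u_s+v_s$, where
\[
v_s(y)=\frac1M\sum_{j=1}^M\gamma_{x_{s,j}}(y)\,\one\{\iota(x_{s,j},y)\le\theta-4\Delta\}.
\]
The codebook average $v=\E v_s$ does not depend on $s$, and $\int v_s=\int v$. The variance of $v_s(y)$ is at most $\bar p(y)^2e^{\theta-4\Delta}/M\le\bar p(y)^2e^{-2\Delta}$. Hence $\E\|v_s-v\|_1\le e^{-\Delta}$. Summing over $s$, we can fix a codebook such that
\begin{equation}\label{eq:code}
e_s+\|v_s-v\|_1\le2qe^{-\Delta}\le\zeta^2/N\qquad\text{for all }s .
\end{equation}

Let $\xi_\sigma$ be the law of $X=(X_1,\dots,X_N)$, where we share $\sigma$ and encode each $s_l$ independently as $X_l$. The length $n=Nm$ satisfies the stated bound. Every atom has mass at least $(qM)^{-N}\ge2^{-n}$.

\emph{Step 4: verification.} For $Y=X+Z$ let
\[
V=\{l:\iota(X_l,Y_l)>\theta\},\qquad V'=\{l:\iota(X_l,Y_l)>\theta-4\Delta\}.
\]
Given $X$, the set $V$ is uniformly distributed. So the event $A=\{\sfF(V)=0\}$ has probability $\frac12$. By \eqref{eq:BE} and Pinsker's inequality, the laws of $V$ and $V'$ are within $C\zeta$ in total variation. Thus $\Pr(\sfF(V')=0)\ge\frac12-C\zeta$.

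The density $p_\sigma$ is the average over the shares of $\prod_l(u_{s_l}+v_{s_l})(y_l)$. By \eqref{eq:code}, replacing every $v_{s_l}$ by $v$ changes it by at most $\zeta^2$ in $L^1$. Expand the resulting product, and keep the terms whose set of $u$-factors has $\sfF=0$. By Step~2, their average does not depend on $\sigma$. Their total mass is $\Pr(\sfF(V')=0)$. This proves the lower bound in \eqref{eq:gadget1}.

Next consider the following decoder. It reads a share from each block in which exactly one codeword has $\iota>\theta$. If these blocks form a set with $\sfF=1$, it reconstructs the secret. Otherwise, or if the result is not $\pm1$, it outputs $\bot$. By \eqref{eq:code}, outside an event of probability at most $\zeta^2$, it outputs $\sigma$ on $A^c$ and $\bot$ on $A$. Its decision regions therefore satisfy
\[
p_{-\sigma}(E_\sigma)\le\zeta^2,\qquad p_\sigma(E_\bot)\le\tfrac12+\zeta^2 .
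\]
Cauchy--Schwarz on each of the three regions gives the upper bound in \eqref{eq:gadget1}.

Finally, $\E[b_\sigma(Y)\one_{A^c}]\le\zeta^2+p_{-\sigma}(E_\sigma)\le2\zeta^2$. Let $A_t$ be the event $A$ for the noise $Z_t$. The left side of \eqref{eq:gadget2} is then at most $\Pr(A_0\cap A_t)+4\zeta^2$. Borell's theorem~\cite{Bor} states that for a set $G$ of Gaussian measure $\frac12$,
\[
\Pr\big(\one_G(Z_0)\ne\one_G(Z_t)\big)\ge\frac{\arccos(e^{-t})}{\pi},
\]
where $\pi$ denotes the number. For $t\ge\tau$ this is at least $\delta_0$. The left side is at most $\frac12$ by Hermite expansion. Given $X$, the indicators of $l\in V$ at times $0$ and $t$ thus form i.i.d.\ pairs as in Step~1. Hence $\Pr(A_0\cap A_t)\le(1+\zeta)/4$.
\end{proof}

\subsection{Construction}

Apply Lemma~\ref{lem:gadget} with $\zeta=(\log d)^{-3}$ and $\tau=(\log d)^{C_2}/\sqrt d$. Choose $C_2$ so that $n\le d/(\log d)^3$. For a large constant $C_3$, let $J$ be the integer with
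\[
C_3\,\alpha d\tau\le2^{-J}<2C_3\,\alpha d\tau .
\]
For large $d$ we have $1\le J\le2(\log d)^2$. So $J\zeta\le1$ and $Jn\le d-1$.

Encode the same bit $J$ times independently. That is, let $\Xi_\sigma$ be $\xi_\sigma^{\otimes J}$, padded with zeros to a distribution on $\R^{d-1}$. Let $P_\sigma=\Xi_\sigma*\gamma$, and let $B_\sigma$ be the product of the $J$ copies of $b_\sigma$. Then $B_+P_+=B_-P_-$. Denote the integral of this function by $\epsilon$. By \eqref{eq:gadget1},
\begin{equation}\label{eq:eps}
c\,2^{-J}\le\epsilon\le C\,2^{-J},\qquad\int\min(P_+,P_-)\le\int\sqrt{P_+P_-}\le C\epsilon .
\end{equation}
For $X'\sim\Xi_\sigma$ let $R(t)=\E[B_\sigma(X'+Z_0)B_\sigma(X'+Z_t)]$. By \eqref{eq:gadget2} and $B_\sigma\le1$,
\begin{equation}\label{eq:R}
R(t)\le\epsilon\ \text{ for all }t,\qquad R(t)\le C\epsilon^2\ \text{ for }t\ge\tau .
\end{equation}

It remains to connect the codewords that carry the same bit. For $u\in\{0,\dots,d\}$ define
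\[
z_\sigma(x,u)=\big(\min\{1,\,2-2u/d\}\,x,\ \sigma u\big)\in\R^d .
\]
For each codeword $x$, this is a path from $(x,0)$ to the common endpoint $(0,\sigma d)$, with steps of length at most $2$. Let $\mu^\sigma$ be the law of $z_\sigma(X',U)$, where $U$ is uniform on $\{0,\dots,d\}$ and independent of $X'\sim\Xi_\sigma$. Let $\pi^\sigma=\mu^\sigma*\gamma$.

\subsection{The overlap}

Guess $\sigma$ from $Y\sim\pi^\sigma$ as follows. If $|Y_d|>2\sqrt J$, output the sign of $Y_d$. Otherwise apply the likelihood ratio test between $P_+$ and $P_-$ to the other coordinates.

The event $|Z_d|>2\sqrt J$ has probability at most $2e^{-2J}\le C\epsilon^2\le C\epsilon/d$. Outside it, an error requires both $U\le4\sqrt J\le d/2$ and a failure of the likelihood ratio test. Given such a value of $U$, the first $d-1$ coordinates have law $P_\sigma$. By \eqref{eq:eps},
\[
\int\min(\pi^+,\pi^-)\le\frac{C\epsilon\sqrt J}d\le C\alpha\tau\log d .
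\]
Together with Lemma~\ref{lem:overlap}, this gives the two inequalities in Proposition~\ref{prop:LSI}.

\subsection{The log-Sobolev inequality}

The constants below do not depend on $C_3$. Fix $\varphi$, and put $\cE=\E_\pi|\nabla\varphi|^2$ and $\bar\varphi_\sigma=\E_{\pi^\sigma}\varphi$. Let $m(z)=\int\varphi\,\gamma_z$ and $e(z)=\int|\nabla\varphi|^2\gamma_z$.

\emph{Within each half.} If $|z-z'|\le2$, then
\[
(m(z)-m(z'))^2\le\chi^2(\gamma_{z'}\dvert\gamma_z)\,\Var_{\gamma_z}(\varphi)\le C\,e(z).
\]
Summing along a path and using Cauchy--Schwarz,
\[
\big(m(z_\sigma(x,u))-m(0,\sigma d)\big)^2\le Cd\sum_{u'=0}^de(z_\sigma(x,u')).
\]
Average over $x$ and $u$, and add the variances within the Gaussian components. This gives
\begin{equation}\label{eq:within}
\Var_{\pi^\sigma}(\varphi)\le Cd^2\,\cE .
\end{equation}
Each atom of $\mu^\sigma$ has mass at least $e^{-Cd}$, so $\Ent_{\mu^\sigma}(g)\le Cd\,\E_{\mu^\sigma}g$ for all $g\ge0$. The chain rule for entropy and the Gaussian log-Sobolev inequality then give $\Ent_{\pi^\sigma}(\varphi^2)\le4\cE+Cd\,\E_{\pi^\sigma}\varphi^2$. Apply this to $\varphi-\bar\varphi_\sigma$. By Rothaus' lemma and \eqref{eq:within},
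\begin{equation}\label{eq:withinEnt}
\Ent_{\pi^\sigma}(\varphi^2)\le Cd^3\,\cE .
\end{equation}

\emph{Between the halves.} Hermite expansion, Cauchy--Schwarz and the bound $1/k\le2/(k+1)$ show that for bounded $B$,
\begin{equation}\label{eq:hermite}
\Cov_{\gamma_z}(\varphi,B)^2\le2\,e(z)\int_0^\infty e^{-t}\,\E[B(z+Z_0)B(z+Z_t)]\D t .
\end{equation}
View $B_\sigma$ as a function on $\R^d$, and let $z=(X',0)$ with $X'\sim\Xi_\sigma$. Since $B_+P_+=B_-P_-$, the number $I=\E\int\varphi B_\sigma\gamma_z$ does not depend on $\sigma$. We have
\[
I-\epsilon\,\bar\varphi_\sigma=\E\,\Cov_{\gamma_z}(\varphi,B_\sigma)+\E\Big[(m(z)-\bar\varphi_\sigma)\int B_\sigma\gamma_z\Big].
\]
The layer $U=0$ has weight $1/(d+1)$ in $\mu^\sigma$. Hence $\E\,e(z)\le Cd\,\cE$, and by \eqref{eq:within}, $\E(m(z)-\bar\varphi_\sigma)^2\le Cd^3\cE$. By \eqref{eq:hermite}, Cauchy--Schwarz and \eqref{eq:R}, the square of the first term is at most $Cd(\tau\epsilon+\epsilon^2)\cE$. Also $\E(\int B_\sigma\gamma_z)^2=\lim_{t\to\infty}R(t)\le C\epsilon^2$, so the square of the second term is at most $Cd^3\epsilon^2\cE$. Subtracting the identities for the two signs gives
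\begin{equation}\label{eq:between}
(\bar\varphi_+-\bar\varphi_-)^2\le C\Big(\frac{d\tau}\epsilon+d^3\Big)\cE .
\end{equation}

\emph{Conclusion.} Let $a_\sigma=(\E_{\pi^\sigma}\varphi^2)^{1/2}$, so that $(a_\sigma-|\bar\varphi_\sigma|)^2\le\Var_{\pi^\sigma}(\varphi)$. Use the chain rule and the log-Sobolev inequality for a fair bit, and then \eqref{eq:within}, \eqref{eq:withinEnt} and \eqref{eq:between}:
\[
\Ent_\pi(\varphi^2)\le\frac12\sum_\sigma\Ent_{\pi^\sigma}(\varphi^2)+\frac12(a_+-a_-)^2\le C\Big(\frac{d\tau}\epsilon+d^3\Big)\cE\le C\Big(\frac1{C_3\alpha}+d^3\Big)\cE .
\]
Since $\alpha\le8d^{-4}$, this is at most $2\cE/\alpha$ once $C_3$, and then $d$, are large enough. \qed

\section{Proof of Lemma~\ref{lem:laminate}}\label{app:laminate}

We may assume that $K$ has nonempty interior. Otherwise we work in its affine hull and extend linearly in the orthogonal directions. The function $u_0(y)=\log\pi(y)+|y|^2/2$ has gradient $\sum_jr_j(y)x_j$. This lies in the interior of $K$, because every $r_j$ is positive.

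\emph{Splitting one slope.} Suppose $v$ is Lipschitz with $\nabla v\in K$ almost everywhere. Suppose also that $\nabla v=\xi\in\operatorname{int}K$ on a bounded open set $\Omega$, and that $\xi=t\xi_1+(1-t)\xi_2$ with $\xi_1,\xi_2\in K$ and $0<t<1$. If $\xi_1=\xi_2$, we just divide $\Omega$ in the proportions $t$ and $1-t$. Otherwise let $w\ge0$ be the periodic sawtooth function of $\langle\xi_1-\xi_2,y\rangle$ with minimum $0$, whose gradient is $\xi_1-\xi$ on a fraction $t$ of each period and $\xi_2-\xi$ on the rest. For small $s>0$, the function
\[
v+\min\{w,\ s\,\mathrm{dist}(\cdot,\Omega^c)\}
\]
has gradient in $K$ almost everywhere and equals $v$ outside $\Omega$. Its gradient equals $\xi_1$ and $\xi_2$ on open subsets of $\Omega$. As the period tends to zero, their volumes tend to $t|\Omega|$ and $(1-t)|\Omega|$.

\emph{Splitting into atoms.} Suppose now that $\xi=\sum_jt_jx_j$ with positive weights summing to $1$, and let $0<\kappa<\frac12$. Write $\xi=(1-\kappa)\sum_jt_jx_j+\kappa\xi$, and split off the atoms one at a time. The remaining slope always gives positive weight to $\xi$, so it stays in the interior of $K$. After $m$ splittings, the gradient equals $x_j$ on an open subset of $\Omega$ of volume at least $(1-2\kappa)t_j|\Omega|$, for every $j$.

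\emph{Construction of $u_n$.} For $n\ge4$, take $\kappa=1/n$ and divide $[-n,n]^d$ into cubes of side $h\le1/n$. In each cube, replace $u_0$ by its tangent plane at the center. Do this with a cutoff that is supported in the cube and equals $1$ on the concentric cube of side $(1-\kappa)h$. The gradient changes by $O(h/\kappa)$, so it stays in $K$ for small $h$. On each inner cube, split the slope into atoms, with $t_j$ equal to the value of $r_j$ at the center.

Finally, convolve with a smooth compactly supported mollifier to obtain $u_n$. The gradient stays in $K$ by convexity, and the Hessian is bounded. If the mollifier is narrow enough, then $\nabla u_n=x_j$ on at least a fraction $(1-3\kappa)t_j$ of each inner cube.

Every weak-$*$ limit point of $\one\{\nabla u_n=x_j\}$ is therefore at least $r_j$. These indicators sum to at most $1=\sum_jr_j$, so every limit point equals $r_j$. \qed

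\end{document}
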